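\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\Gen}{\mathsf{G}}
\newcommand{\W}{\mathsf{W}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{The Worst-Case Generalization Error of $f$-Divergence Stabilized Algorithms for Every Convex $f$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case expected generalization error of empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) and losses in $[0,1]$ is determined, up to an absolute constant factor, for every convex $f$, every regularization factor, and every sample size $n$. It is given by an optimization over three points of the graph of the subdifferential of $f$. The proof starts from the exact expression of Daunas, Esnaola, Perlaza and Aminian, which is first freed from its smoothness and support assumptions. For smooth $f$, a necessary and sufficient condition for the rate $1/n$ follows, and the exact leading constant is obtained under a regularity condition. For the power divergence of order $\alpha>2$, the rate changes from $n^{-\alpha/(2\alpha-2)}$ to $1/n$ when the regularization factor reaches $\alpha-1$.
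\end{abstract}

\section{Introduction}

A randomized learning algorithm can be built by minimizing, over probability measures on the models, the expected empirical risk plus $\lambda$ times an $f$-divergence~\cite{csiszar} from a reference measure. This problem, known as ERM-$f$DR, was treated for finite sets of models in~\cite{teboulle} and for general sets in~\cite{alquier} and~\cite{daunas24}. Its dual problem and its normalization are studied in~\cite{source,daunas25,daunas26}. The choice $f(x)=x\log x$ gives the Gibbs algorithm, whose generalization error is a multiple of a symmetrized information~\cite{aminian} and is at most $1/(2\lambda n)$ for $n$ independent data points and losses in $[0,1]$~\cite{xu}.

For other choices of $f$, the closest result is due to Daunas, Esnaola, Perlaza and Aminian~\cite[Theorem~6]{source}. They express the generalization error of the ERM-$f$DR solution through the derivative of $f$, assuming that $f$ is strictly convex and differentiable and that the solution has a positive density. The expression involves the unknown distribution of the data, and it does not indicate how large the error can be or how fast it decays. The later work~\cite{daunas26} compares the training and test risks of several regularizers numerically.

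Two other lines of work give upper bounds. The first bounds the error of an arbitrary algorithm by a divergence measuring its dependence on the data~\cite{xu,ag,egi,ln,liu}. The second derives stability from strong convexity of the regularizer~\cite{be,ssss}. Strong convexity is delicate for general $f$-divergences, as noted in~\cite[Section~4]{ln}; see~\cite{beretta} for the related case of Tsallis entropies. These results do not determine the order of the error of ERM-$f$DR for a general $f$.

The present paper determines that order in the worst case. Section~\ref{sec:dual} extends the expression in~\cite[Theorem~6]{source} to every convex $f$ and rewrites it with a nonnegative integrand. This step is elementary. The main result, Theorem~\ref{th:main} in Section~\ref{sec:worst}, evaluates the supremum of this expression over all learning problems with losses in $[0,1]$, within a factor that depends on none of $f$, $\lambda$ and $n$. Section~\ref{sec:factor} identifies the smooth regularizers and the factors $\lambda$ that achieve the rate $1/n$, gives the leading constant, and computes the rates for all power divergences.

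\section{Preliminaries}

For a real $x$, let $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The relation $x\lesssim y$ means that $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ means that $x\lesssim y\lesssim x$. The constants in $\Theta(\cdot)$ may depend on $f$ and $\lambda$.

\begin{definition}[$f$-divergence]\label{def:f}
Let $f:\reals\to(-\infty,\infty]$ be convex, lower semicontinuous, infinite on $(-\infty,0)$ and finite near $1$, with $f(1)=0$. For probability measures $P\ll Q$,
\begin{equation}
\mathsf{D}_f(P\|Q)\triangleq\int f\Big(\frac{\mathrm{d}P}{\mathrm{d}Q}\Big)\diff Q .
\end{equation}
\end{definition}

Adding a multiple of $x-1$ to $f$ does not change $\mathsf{D}_f$. It is therefore assumed that the subdifferential $\partial f(1)$ contains $0$, so that $f\ge0$. Derivatives, when they exist, are written $\dot f$ and $\ddot f$. Given $\lambda>0$, let
\begin{equation}\label{eq:Gamma}
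\Gamma\triangleq\{(u,a)\in\reals^2: u\in\lambda\,\partial f(1+a)\}.
\end{equation}
This set contains $(0,0)$ and is monotone, that is, $(u-u')(a-a')\ge0$ for any two of its points. Its projection on the second coordinate is an interval contained in $[-1,\infty)$. Its projection $\mathcal{U}$ on the first coordinate consists of the $u$ for which $\lambda f(x)-ux$ attains its minimum. Hence, $\mathcal{U}$ is an interval with endpoints $-\infty$ and $\lambda\lim_{x\to\infty}f(x)/x$. In particular, if $\mathcal{U}\ne\reals$, then $f$ is finite on $[1,\infty)$ and $\Gamma$ has points with arbitrarily large $a$.

\section{Problem Formulation}

The setting follows~\cite{source}. A model $\thv\in\mathcal{M}\subseteq\reals^d$ assigns the label $h(\thv,x)\in\mathcal{Y}$ to the pattern $x\in\mathcal{X}$, and $\ell:\mathcal{Y}^2\to[0,\infty)$ is a loss function. A dataset $\z=((x_i,y_i))_{i=1}^n$ induces the empirical risk
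\begin{equation}
\mathsf{L}_{\z}(\thv)=\frac1n\sum_{i=1}^n\ell(h(\thv,x_i),y_i),
\end{equation}
which is assumed to be jointly measurable. Let $\mathsf{R}_{\z}(P)=\int\mathsf{L}_{\z}\diff P$. For a reference probability measure $Q$ on $\mathcal{M}$ and a regularization factor $\lambda>0$, the ERM-$f$DR problem is
\begin{equation}\label{eq:erm}
\min_{P\ll Q}\ \mathsf{R}_{\z}(P)+\lambda\mathsf{D}_f(P\|Q).
\end{equation}
Throughout, $\Z$, $\Z'$ and $\Z''$ are independent datasets with a common distribution.

\begin{definition}[Generalization Error]
An \emph{ERM-$f$DR algorithm} is a family of probability measures $P_{\z}$, with jointly measurable densities $p_{\z}(\thv)$ with respect to $Q$, such that $P_{\Z}$ almost surely attains a finite minimum in~\eqref{eq:erm}. Its generalization error is
\begin{equation}\label{eq:gen}
\Gen\triangleq\E\,\mathsf{R}_{\Z'}(P_{\Z})-\E\,\mathsf{R}_{\Z}(P_{\Z}),
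\end{equation}
where both expectations are assumed to be finite.
\end{definition}

When~\eqref{eq:erm} has several solutions, any measurable choice is allowed. When $\mathcal{M}$ is finite, a solution exists by compactness.

\begin{definition}[Worst-Case Generalization Error]
The value $\W_n(f,\lambda)$ is the supremum of $\Gen$ over all $\mathcal{M}$, $\mathcal{X}$, $\mathcal{Y}$, $h$ and $Q$, all losses with values in $[0,1]$, all distributions of $n$ independent and identically distributed data points, and all ERM-$f$DR algorithms.
\end{definition}

By scaling, the corresponding value for losses in $[0,B]$ is $B\,\W_n(f,\lambda/B)$.

\section{ERM-$f$DR Dual Variables}\label{sec:dual}

The next lemma is the Lagrange condition for~\eqref{eq:erm}. Versions for differentiable $f$ appear in~\cite{alquier} and~\cite{daunas24}.

\begin{lemma}\label{lem:kkt}
For every ERM-$f$DR algorithm, there is a measurable real function $\z\mapsto b_{\z}$ such that, for almost all $\z$, the functions
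\begin{equation}
U_{\z}\triangleq b_{\z}-\mathsf{L}_{\z},\qquad A_{\z}\triangleq p_{\z}-1
\end{equation}
satisfy $(U_{\z}(\thv),A_{\z}(\thv))\in\Gamma$ for $Q$-almost all $\thv$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}

Let $\bar p=\E\,p_{\Z}$, and let $\Z^i$ be obtained from $\Z$ by replacing its $i$-th data point with that of $\Z'$.

\begin{theorem}\label{th:identity}
For every $f$ in Definition~\ref{def:f} and every ERM-$f$DR algorithm,
\begin{align}
\Gen&=\E\int U_{\Z}\,(p_{\Z}-\bar p)\diff Q\label{eq:id1}\\
&=\frac12\,\E\int|A_{\Z}-A_{\Z'}|\,|U_{\Z}-U_{\Z'}|\diff Q.\label{eq:id2}
\end{align}
If the data points are independent, then also
\begin{equation}\label{eq:id3}
\Gen=\frac12\sum_{i=1}^n\E\int|A_{\Z}-A_{\Z^i}|\,|U_{\Z}-U_{\Z^i}|\diff Q.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}

Under the assumptions of~\cite{source}, it holds that $U_{\z}=\lambda\dot f(p_{\z})$, and~\eqref{eq:id1} becomes~\cite[Theorem~6]{source}. Theorem~\ref{th:identity} also covers the total variation and solutions that vanish on part of the support of $Q$. For the Gibbs algorithm, \eqref{eq:id2} is equivalent to the identity in~\cite{aminian}. The equality~\eqref{eq:id3} comes from the replace-one argument of~\cite{be,ssss}.

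\section{Characterization of the Worst-Case Generalization Error}\label{sec:worst}

The worst case is described by a quantity that involves only $n$ and the planar set $\Gamma$ in~\eqref{eq:Gamma}.

\begin{definition}[Three-Point Modulus]\label{def:mod}
A \emph{configuration} consists of three points $(u_i,a_i)\in\Gamma$, $i\in\{0,1,2\}$, and a \emph{step} $t\in(0,1]$, such that
\begin{equation}
|u_2-u_0|\le1,\qquad|u_2-u_1|\le t,
\end{equation}
and either $a_0<0\le a_1<a_2$ (positive orientation) or $a_0>0\ge a_1>a_2$ (negative orientation). With
\begin{equation}
v\triangleq1-|u_2-u_0|,\qquad\Lambda\triangleq\log\frac{a_2-a_0}{a_1-a_0},
\end{equation}
its \emph{value} $\sigma$ and its \emph{cost} $K$ are
\begin{equation}
\sigma\triangleq|a_0|\,t\min\{1,\Lambda\},\qquad K\triangleq\frac{nt^2}{(v+t)(1+\Lambda)}.
\end{equation}
The modulus $\Phi_n(f,\lambda)$ is the supremum of $\sigma$ over the configurations with $K\le1$, and is zero if there are none.
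\end{definition}

These quantities can be read as follows. A fluctuation of size $t$ in the empirical risk of a model moves its density from $1+a_1$ to $1+a_2$. Models with density $1+a_0$ keep the total mass equal to one. The number $v$ is the part of the range of the loss that remains unused, and it limits the variance. The condition $K\le1$ asks that $t$ be within the Bernstein deviation at confidence level $e^{-(1+\Lambda)}$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every $f$ in Definition~\ref{def:f}, every $\lambda>0$ and every $n\ge1$,
\begin{equation}
C^{-1}\Phi_n(f,\lambda)\le\W_n(f,\lambda)\le C\,\Phi_n(f,\lambda).
\end{equation}
The upper bound also holds for independent data points with different distributions. The lower bound already holds for binary classification with the zero-one loss and finite sets of models.
\end{theorem}
\begin{IEEEproof}
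See Appendix~\ref{app:main}.
\end{IEEEproof}

The difficulty in the upper bound is that $b_{\Z}$ depends on the data and couples all the models, while $\Gamma$ may have jumps, flat pieces and a vertical asymptote. The proof orders the datasets by $b_{\z}$ and compares a dataset that is atypical for a model with a typical one that is higher in this order.

\section{Analysis of the Regularization Factor}\label{sec:factor}

This section derives explicit rates under the following assumption:
\begin{itemize}
\item[$(s)$] On $(0,\infty)$, the function $f$ is finite and twice continuously differentiable, with $\ddot f>0$.
\end{itemize}

\begin{theorem}\label{th:fast}
Under Assumption~$(s)$, fix $\lambda>0$ and let
\begin{equation}\label{eq:Xi}
\Xi\triangleq\sup_{r>0}\frac{\big((1-\lambda|\dot f(r)|)^+\big)^2}{(1+r)\,\ddot f(r)}.
\end{equation}
If $\Xi<\infty$, then $\W_n(f,\lambda)=\Theta(1/n)$. If $\Xi=\infty$, then $n\W_n(f,\lambda)\to\infty$.
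\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fast}.
\end{IEEEproof}

For example, the Jensen--Shannon divergence has $\dot f(r)=\log\frac{2r}{1+r}$ and $\ddot f(r)=\frac1{r(1+r)}$. It achieves the rate $1/n$ if and only if $\lambda\ge1/\log2$.

For $\alpha\in\reals$, the power divergence of order $\alpha$ is generated by the function $f_\alpha$ with $f_\alpha(1)=\dot f_\alpha(1)=0$ and $\ddot f_\alpha(r)=r^{\alpha-2}$. Up to scaling, the orders $0$, $\frac12$, $1$ and $2$ give the reverse relative entropy, the Hellinger divergence, the relative entropy and the $\chi^2$-divergence.

\begin{corollary}\label{cor:power}
For fixed $\alpha\in\reals$ and $\lambda>0$, the value $\W_n(f_\alpha,\lambda)$ is
\begin{equation}
\begin{cases}
\Theta(1)&\text{if }\alpha<1\text{ and }\lambda<1-\alpha,\\
\Theta\big(n^{-\frac{\alpha}{2\alpha-2}}\big)&\text{if }\alpha>2\text{ and }\lambda<\alpha-1,\\
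\Theta(1/n)&\text{otherwise.}
\end{cases}
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:power}.
\end{IEEEproof}

Since the constant in Theorem~\ref{th:main} is absolute, $\lambda$ may also vary with $n$. The $\chi^2$-divergence illustrates this.

\begin{corollary}\label{cor:chi}
For all $\lambda>0$ and $n\ge1$,
\begin{equation}
\W_n(f_2,\lambda)\asymp\min\Bigg\{1,\sqrt{\frac1n\log\Big(1+\frac1{\lambda^2n}\Big)}\Bigg\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:chi}.
\end{IEEEproof}

In this case, strong convexity~\cite{be} gives a bound of order $1/(\lambda n)$. The bound in~\cite{xu}, with $p_{\z}\le1+1/\lambda$, has order $\sqrt{\log(1+1/\lambda)/n}$. At $\lambda=(n\log n)^{-1/2}$, both have order $\sqrt{(\log n)/n}$, whereas the true order is $\sqrt{(\log\log n)/n}$.

The last result gives the exact constant of the rate $1/n$. Under Assumption~$(s)$, each $u\in\mathcal{U}$ determines a unique real $\psi(u)\ge0$ with $(u,\psi(u)-1)\in\Gamma$. That is, $\psi(u)=\dot f^{-1}(u/\lambda)$, extended by zero below the range of $\lambda\dot f$.

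\begin{theorem}\label{th:const}
Under Assumption~$(s)$, suppose that $\psi$ is defined and continuously differentiable on $[-1,1]$. Then,
\begin{equation}\label{eq:const}
\lim_{n\to\infty}n\W_n(f,\lambda)=\max_{b,\nu}\int q(1-q)\,\dot\psi(b-q)\diff\nu(q),
\end{equation}
where the maximum is over the reals $b\in[0,1]$ and the probability measures $\nu$ on $[0,1]$ that satisfy
\begin{equation}\label{eq:feas}
\int\psi(b-q)\diff\nu(q)=1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:const}.
\end{IEEEproof}

The hypothesis on $\psi$ holds whenever the range of $\lambda\dot f$ contains $[-1,1]$. Consider, for instance, the reverse relative entropy with $\lambda>1$. In terms of $r=\psi(b-q)$ and $\beta=\lambda-b>0$, the integrand in~\eqref{eq:const} is $(\lambda-\beta r)((1+\beta)r-\lambda)/\lambda$, which is concave in $r$. By~\eqref{eq:feas} and Jensen's inequality, the integral is at most $b(1-b)/\lambda$, with equality for a point mass at $b$. The limit is therefore $1/(4\lambda)$.

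\section{Conclusions}

For bounded losses, the worst-case generalization error of ERM-$f$DR has been reduced, up to an absolute constant, to a three-point property of the subdifferential of $f$. No smoothness is needed, and the result holds for all regularization factors and sample sizes. It shows that the rate $1/n$ of the Gibbs algorithm extends to other smooth regularizers exactly when~\eqref{eq:Xi} is finite. The results concern the expected error, and a particular learning problem may have a much smaller error than the worst case. The constant in Theorem~\ref{th:main} has not been optimized, and the one given by the proof is large.

\begin{thebibliography}{99}

\bibitem{csiszar}
I.~Csisz\'ar, ``Information-type measures of difference of probability distributions and indirect observations,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp.~299--318, 1967.

\bibitem{teboulle}
M.~Teboulle, ``Entropic proximal mappings with applications to nonlinear programming,'' \emph{Math. Oper. Res.}, vol.~17, no.~3, pp.~670--690, 1992.

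\bibitem{alquier}
P.~Alquier, ``Non-exponentially weighted aggregation: Regret bounds for unbounded loss functions,'' in \emph{Proc. ICML}, 2021, pp.~207--218.

\bibitem{daunas24}
F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Equivalence of the empirical risk minimization to regularization on the family of $f$-divergences,'' in \emph{Proc. IEEE ISIT}, 2024.

\bibitem{source}
F.~Daunas, I.~Esnaola, S.~M. Perlaza, and G.~Aminian, ``Generalization error of $f$-divergence stabilized algorithms via duality,'' arXiv:2502.14544, 2025.

\bibitem{daunas25}
F.~Daunas, I.~Esnaola, and S.~M. Perlaza, ``A dual optimization view to empirical risk minimization with $f$-divergence regularization,'' arXiv:2508.03314, 2025.

\bibitem{daunas26}
F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Empirical risk minimization with $f$-divergence regularization,'' arXiv:2601.13191, 2026.

\bibitem{aminian}
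G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues, and G.~Wornell, ``An exact characterization of the generalization error for the Gibbs algorithm,'' in \emph{Proc. NeurIPS}, 2021, pp.~8106--8118.

\bibitem{xu}
A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{ag}
P.~Alquier and B.~Guedj, ``Simpler PAC-Bayesian bounds for hostile data,'' \emph{Machine Learning}, vol.~107, pp.~887--902, 2018.

\bibitem{egi}
A.~R. Esposito, M.~Gastpar, and I.~Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~8, 2021.

\bibitem{ln}
G.~Lugosi and G.~Neu, ``Generalization bounds via convex analysis,'' in \emph{Proc. COLT}, 2022.

\bibitem{liu}
Y.~Liu, Y.~Fan, and D.~G\"und\"uz, ``Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities,'' arXiv:2602.07999, 2026.

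\bibitem{be}
O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, pp.~499--526, 2002.

\bibitem{ssss}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Learnability, stability and uniform convergence,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp.~2635--2670, 2010.

\bibitem{beretta}
G.~Beretta, T.~Cesari, and R.~Colomboni, ``Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies,'' arXiv:2602.05744, 2026.

\bibitem{okamoto}
M.~Okamoto, ``Some inequalities relating to the partial sum of binomial probabilities,'' \emph{Ann. Inst. Statist. Math.}, vol.~10, pp.~29--35, 1959.

\bibitem{derrida}
B.~Derrida, ``Random-energy model: An exactly solvable model of disordered systems,'' \emph{Phys. Rev. B}, vol.~24, pp.~2613--2626, 1981.

\bibitem{gm}
S.~Greenberg and M.~Mohri, ``Tight lower bound on the probability of a binomial exceeding its expectation,'' \emph{Statist. Probab. Lett.}, vol.~86, pp.~91--98, 2014.

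\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}

\onecolumn
\appendices

\section{Preliminaries}

The arguments of $\Phi_n$ and $\W_n$ are omitted from here on. Since $|a_1-a_0|\ge|a_0|$, every configuration satisfies
\begin{equation}\label{eq:basic}
|a_0|\Lambda\le|a_0|(e^\Lambda-1)\le|a_1-a_0|(e^\Lambda-1)=|a_2-a_1|\le|a_2|.
\end{equation}
One of $a_0$ and $a_2$ lies in $[-1,0)$. Calling it $a_*$, it follows that
\begin{equation}\label{eq:astar}
\sigma\le|a_0|\min\{1,\Lambda\}\le|a_*|\le1 .
\end{equation}
The first lemma trades value for cost.

\begin{lemma}\label{lem:sub}
Consider a configuration with step $t$, value $\sigma$ and cost $K$. For each integer $k\ge1$, there is a configuration with step $t/k$, value at least $\sigma/(2k^{5/2})$ and cost at most $2K/\sqrt k$. Consequently,
\begin{equation}\label{eq:anycost}
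\sigma\le64(1+K)^5\,\Phi_n .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By symmetry, assume a positive orientation. For $0\le j\le k$, let $\tilde u_j=\max\{u_1,u_2-jt/k\}$. Set $\tilde a_0=a_2$. For $j\ge1$, set $\tilde a_j=a_1$ if $\tilde u_j=u_1$, and otherwise choose any $\tilde a_j$ with $(\tilde u_j,\tilde a_j)\in\Gamma$. By monotonicity, $a_2=\tilde a_0\ge\dots\ge\tilde a_k=a_1$. The nonnegative numbers
\[
\Lambda_j=\log\frac{\tilde a_{j-1}-a_0}{\tilde a_j-a_0},\qquad1\le j\le k,
\]
add up to $\Lambda$. Since $\sum_{j\le k}1/j\le2\sqrt k$, there is a $j$ with $\Lambda_j\ge\Lambda/(2j\sqrt k)>0$. For this $j$, it holds that $\tilde a_{j-1}>a_1$, and thus $\tilde u_{j-1}=u_2-(j-1)t/k$.

The points $(u_0,a_0)$, $(\tilde u_j,\tilde a_j)$, $(\tilde u_{j-1},\tilde a_{j-1})$ and the step $t/k$ form a configuration of value at least $\sigma/(2k^{5/2})$. Its cost is
\[
\frac{n(t/k)^2}{(v+jt/k)(1+\Lambda_j)}\le\frac{nt^2}{k^2}\cdot\frac{k}{j(v+t)}\cdot\frac{2j\sqrt k}{1+\Lambda}=\frac{2K}{\sqrt k}.
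\]
The choice $k=\lceil4K^2\rceil\le4(1+K)^2$ gives~\eqref{eq:anycost}.
\end{IEEEproof}

The second lemma is a standard form of the Chernoff bound, which goes back to~\cite{okamoto}.

\begin{lemma}\label{lem:tail}
Let $L$ be the average of $n$ independent random variables with values in $[0,1]$, and let $\rho=\E L$. Then, for all $s\ge0$,
\[
\Prob\big(\sqrt n\,|\sqrt L-\sqrt\rho|\ge s\big)\le2e^{-s^2}.
\]
\end{lemma}
\begin{IEEEproof}
The case $\rho=0$ is trivial. Otherwise, $\E e^{ynL}\le\exp(n\rho(e^y-1))$ for all real $y$. Hence, $\Prob(L\ge x)$ for $x\ge\rho$, and $\Prob(L\le x)$ for $0\le x\le\rho$, are at most $\exp(-n(x\log(x/\rho)-x+\rho))$. The inequality $\log(x/\rho)\ge2(1-\sqrt{\rho/x})$ gives $x\log(x/\rho)-x+\rho\ge(\sqrt x-\sqrt\rho)^2$.
\end{IEEEproof}

The third lemma supplies the learning problems for the lower bounds. As in the random energy model~\cite{derrida}, the losses are drawn at random, here under the reference measure.

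\begin{lemma}\label{lem:constr}
Let $q$ have distribution $\nu$ on $[0,1]$ and, given $q$, let $J$ be binomial with parameters $n$ and $q$. Let the reals $b,\alpha_0,\dots,\alpha_n$ satisfy $(b-k/n,\alpha_k)\in\Gamma$ for all $k$, and $\E\alpha_J=0$. Then,
\begin{equation}
\W_n\ge\E\big[\alpha_J(q-J/n)\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal{X}=\{1,\dots,d\}$, $\mathcal{Y}=\{0,1\}$, $\mathcal{M}=\{0,1\}^d$ and $h(\thv,x)=\theta_x$, with the zero-one loss. The patterns are uniform and all labels are $0$. Under $Q$, the value $q$ is drawn from $\nu$, and the coordinates of $\thv$ are then independent Bernoulli variables with mean $q$.

If the patterns in $\z$ are distinct, then $n\mathsf{L}_{\z}$ is distributed as $J$ under $Q$. Thus, $p_{\z}=1+\alpha_{n\mathsf{L}_{\z}}$ is a probability density. Every probability density $p$ satisfies $\lambda f(p)\ge\lambda f(p_{\z})+(b-\mathsf{L}_{\z})(p-p_{\z})$, and integration shows that $p_{\z}$ solves~\eqref{eq:erm}. Its expected empirical risk is $\E[(1+\alpha_J)J/n]$, and its expected loss on each of the $d-n$ unseen patterns is $\E[(1+\alpha_J)q]$.

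The remaining datasets have probability at most $n^2/d$, and any solution can be used on them. The claim follows by letting $d\to\infty$, since $\E[q-J/n]=0$.
\end{IEEEproof}

\section{Proofs of Section~\ref{sec:dual}}\label{app:dual}

\subsection{Proof of Lemma~\ref{lem:kkt}}
\begin{IEEEproof}
Fix $\z$ such that $p=p_{\z}$ attains a finite minimum, and write $L=\mathsf{L}_{\z}$. Let $\dot f_-$ and $\dot f_+$ be the one-sided derivatives of $f$, with values in $[-\infty,\infty]$, and define, with respect to $Q$,
\[
b_{\z}=\esssup\big(L+\lambda\dot f_-(p)\big),\qquad\hat b=\essinf\big(L+\lambda\dot f_+(p)\big).
\]
The sets $\{p\ge1\}$ and $\{p\le1\}$ have positive measure, so $b_{\z}>-\infty$ and $\hat b<\infty$.

Suppose that $\hat b<\beta<b_{\z}$ for some real $\beta$. Difference quotients of $f$ converge monotonically, so for some $\epsilon>0$, both sets
\[
\mathcal{E}_1=\Big\{L+\lambda\frac{f(p)-f(p-\epsilon)}\epsilon>\beta\Big\},\qquad
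\mathcal{E}_2=\Big\{L+\lambda\frac{f(p+\epsilon)-f(p)}\epsilon<\beta\Big\}
\]
have positive measure. They are disjoint by convexity, and $p\ge\epsilon$ on $\mathcal{E}_1$. Hence,
\[
\tilde p=p-\epsilon Q(\mathcal{E}_2)\ind_{\mathcal{E}_1}+\epsilon Q(\mathcal{E}_1)\ind_{\mathcal{E}_2}
\]
is a probability density. By convexity, $(L-\beta)\tilde p+\lambda f(\tilde p)<(L-\beta)p+\lambda f(p)$ on $\mathcal{E}_1\cup\mathcal{E}_2$. Integration contradicts the optimality of $p$.

Therefore, $b_{\z}\le\hat b$, both are finite, and $\lambda\dot f_-(p)\le b_{\z}-L\le\lambda\dot f_+(p)$ almost everywhere. Finally, $b_{\z}>\beta$ if and only if $Q(\mathsf{L}_{\z}+\lambda\dot f_-(p_{\z})>\beta)>0$, so $b_{\z}$ is measurable in $\z$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:identity}}
\begin{IEEEproof}
The constant $b_{\z}$ integrates to zero against a difference of probability densities. Thus, $\int U_{\z}(p_{\z}-\bar p)\diff Q=\int\mathsf{L}_{\z}(\bar p-p_{\z})\diff Q$, and taking expectations gives~\eqref{eq:id1}. For the same reason, and because $\Gamma$ is monotone,
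\begin{equation}\label{eq:pair}
\int(A_{\z}-A_{\z'})(\mathsf{L}_{\z'}-\mathsf{L}_{\z})\diff Q=\int(A_{\z}-A_{\z'})(U_{\z}-U_{\z'})\diff Q=\int|A_{\z}-A_{\z'}|\,|U_{\z}-U_{\z'}|\diff Q.
\end{equation}
At $(\Z,\Z')$, the left-hand side has expectation $2\Gen$, which gives~\eqref{eq:id2}.

Next, $\sum_i(\mathsf{L}_{\Z^i}-\mathsf{L}_{\Z})=\mathsf{L}_{\Z'}-\mathsf{L}_{\Z}$, so $\Gen=\sum_i\E\int p_{\Z}(\mathsf{L}_{\Z^i}-\mathsf{L}_{\Z})\diff Q$. For independent data points, the pair $(\Z,\Z^i)$ is exchangeable. The $i$-th term is then half the expectation of~\eqref{eq:pair} at this pair, which gives~\eqref{eq:id3}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{The Upper Bound}
\begin{IEEEproof}
Write $L,U,A,b$ for $\mathsf{L}_{\Z}(\thv),U_{\Z}(\thv),A_{\Z}(\thv),b_{\Z}$. One or two primes indicate that $\Z$ is replaced by $\Z'$ or $\Z''$. Datasets for which the conclusion of Lemma~\ref{lem:kkt} fails are discarded. The proof has five parts.

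\emph{Part 1: Reduction to one sign.}
Let $D=L'-L$. Subtracting the right-hand side of~\eqref{eq:pair} from twice its left-hand side gives
\[
2\Gen=\E\int\big(2(A-A')D-|A-A'|\,|U-U'|\big)\diff Q
\le2\,\E\int\big((A-A')D\big)^+\ind_{\{|U-U'|\le2|D|\}}\diff Q.
\]
By exchangeability, the events $D>0$ and $D<0$ contribute equally. Since $A-A'=(A^+-A'^+)+(A'^--A^-)$, it follows that $\Gen\le2(T_++T_-)$, where
\[
T_+=\E\int X\diff Q,\qquad X=(A^+-A'^+)^+\,D^+\,\ind_{\{|U-U'|\le2|D|\}},
\]
and $T_-$ is defined in the same way with $(A'^--A^-)^+$ as the first factor.

After exchanging $\Z$ and $\Z'$, the term $T_-$ is the term $T_+$ for the reflected objects $(-\Gamma,-A,-U,1-L,1-b)$. The rest of the proof uses only the following facts, all of which are preserved by this reflection:
\begin{itemize}
\item $\Gamma$ is monotone, contains the origin, has intervals as projections, and its configurations satisfy~\eqref{eq:anycost};
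\item $U=b-L$, $(U,A)\in\Gamma$, and $\int A^+\diff Q=\int A^-\diff Q\le1$;
\item for each $\thv$, $L$ is an average of $n$ independent variables in $[0,1]$.
\end{itemize}
It therefore suffices to show that $T_+\lesssim\Phi_n$.

\emph{Part 2: Weights and configurations.}
Let $m_{\z}=\int A_{\z}^+\diff Q$, and define
\[
c=\sup\{m_{\z}:b_{\z}\ge b\},\qquad w=1+\frac{A^+}{c},\qquad\bar w(\thv)=\E w,\qquad\xi=\sqrt n\,\big|\sqrt L-\sqrt{\E L}\big|,
\]
with $w=1$ if $c=0$. The variable $c$ is a nonincreasing function of $b$, hence measurable, and $m_{\Z}\le c\le1$. Therefore,
\begin{equation}\label{eq:wint}
\int w\diff Q\le2\quad\text{and}\quad\int\bar w\diff Q\le2 .
\end{equation}
Outside a null set of pairs $(\Z,\thv)$, it holds that $(U,A)\in\Gamma$ and $A^+=c(w-1)$. By Fubini's theorem, attention can be restricted to such pairs, and to models $\thv$ for which these two properties hold almost surely and $\bar w(\thv)<\infty$.

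Fix such a pair with $A>0$, so that $c>0$ and $U\ge0$. Let $(u_1,a_1)\in\Gamma$ satisfy $0\le a_1<A$, and let $\tau>0$ satisfy $U-u_1\le\tau$. The claim is that
\begin{equation}\label{eq:key}
c\,\min\{1,\tau\}\min\{1,\Lambda_c\}\le64\Big(1+\frac{n\tau^2}{(L+\tau)(1+\Lambda_c)}\Big)^5\Phi_n,
\qquad\text{where }\Lambda_c=\log\frac{A+c}{a_1+c}.
\end{equation}
To prove it, take any $\z$ with $b_{\z}\ge b$ and $m_{\z}>0$. Since $\int A_{\z}^-\diff Q=m_{\z}$, the set $\{A_{\z}\le-m_{\z}\}$ has positive measure, and $U_{\z}\ge b-1$ on it. The second projection of $\Gamma$ is an interval and $\Gamma$ is monotone, so there is a point $(u_0,-m_{\z})\in\Gamma$ with $u_0\ge b-1$. Then, $U-u_1\le U-u_0\le1-L$. Hence, the points $(u_0,-m_{\z})$, $(u_1,a_1)$, $(U,A)$ and the step $t=\min\{1,\tau\}$ form a configuration with $v\ge L$. Moreover, $t^2/(v+t)\le\tau^2/(L+\tau)$. Applying~\eqref{eq:anycost} and letting $m_{\z}$ approach $c$ proves~\eqref{eq:key}.

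Note also that $(u,a)\in\Gamma$ implies $(u^+,a^+)\in\Gamma$. Indeed, $ua\ge0$, so $(u^+,a^+)$ equals $(u,a)$ or $(0,0)$.

\emph{Part 3: A bound that always holds.}
Suppose that $X>0$. Apply~\eqref{eq:key} with $(u_1,a_1)=(U'^+,A'^+)$ and $\tau=2D$. Here, $\min\{1,\tau\}\ge D$ and
\[
\frac{n\tau^2}{L+\tau}\le\frac{4n(L'-L)^2}{L'}\le16n\big(\sqrt{L'}-\sqrt L\big)^2\le16(\xi+\xi')^2 .
\]
Furthermore, $A-A'^+=cw(1-e^{-\Lambda_c})\le cw\min\{1,\Lambda_c\}$. It follows that
\begin{equation}\label{eq:always}
X\lesssim\Phi_n\,w\,(1+\xi+\xi')^{10}.
\end{equation}
This bound cannot be integrated directly, because $w$ and $\xi$ are dependent.

\emph{Part 4: A bound for atypical datasets.}
Let $\pi=\Prob(b''\ge b\mid\Z)$. This variable does not depend on $\thv$, and $\Prob(\pi\le x)\le x$ for all $x\in[0,1]$. Fix $\Z$, $\Z'$ and $\thv$ such that $X>0$ and
\begin{equation}\label{eq:three}
\xi>\xi',\qquad\pi>3e^{-\xi^2/4},\qquad w>\bar w\,e^{\xi^2/2}.
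\end{equation}
The second condition forces $\xi>1$. With respect to $\Z''$ alone, Markov's inequality and Lemma~\ref{lem:tail} give
\[
\Prob\big(w''>we^{-\xi^2/4}\big)+\Prob(\xi''>\xi)\le e^{-\xi^2/4}+2e^{-\xi^2}<\pi .
\]
Thus, with positive probability, $\Z''$ satisfies $b''\ge b$, $\xi''\le\xi$ and $w''\le we^{-\xi^2/4}$. Fix one such dataset outside the null set of Part~2.

From $b''\ge b$, it follows that $c''\le c$, and hence $1+A''^+/c\le w''$. The point $(u_1,a_1)=(U''^+,A''^+)$ therefore satisfies $a_1<A$ and $\Lambda_c\ge\xi^2/4$. Let $\tau=(\sqrt L+2\xi/\sqrt n)^2-L$. Since $\xi'\le\xi$, $\xi''\le\xi$ and $b''\ge b$,
\[
D\le\min\{1,\tau\},\qquad U-u_1\le U-U''\le L''-L\le\tau,\qquad\frac{n\tau^2}{L+\tau}\le16\xi^2\le64\Lambda_c .
\]
As $\Lambda_c\ge1/4$, inequality~\eqref{eq:key} gives $cD\lesssim\Phi_n$. Consequently, under~\eqref{eq:three},
\begin{equation}\label{eq:heavy}
X\le AD\le w\,cD\lesssim\Phi_n\,w .
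\end{equation}

\emph{Part 5: Integration.}
If~\eqref{eq:three} fails, then either $\xi\le\xi'$; or $\xi'<\xi$ and $\xi^2\le4\log(3/\pi)$; or $\xi'<\xi$ and $w\le\bar we^{\xi^2/2}$. Using~\eqref{eq:always} in these three cases, and~\eqref{eq:heavy} otherwise,
\[
X\lesssim\Phi_n\Big(w(1+\xi')^{10}+w\log^5(3/\pi)+\bar w\,e^{\xi^2/2}(1+\xi)^{10}\Big).
\]
For each $\thv$, the variables $w$ and $\xi'$ are independent. By Lemma~\ref{lem:tail}, both $\E(1+\xi')^{10}$ and $\E[e^{\xi^2/2}(1+\xi)^{10}]$ are bounded by absolute constants. Together with~\eqref{eq:wint}, this bounds the integrals of the first and third terms. For the second term, integrating first over $\thv$ gives at most $2\,\E\log^5(3/\pi)\le2\int_0^1\log^5(3/x)\diff x<\infty$. Hence, $T_+\lesssim\Phi_n$.
\end{IEEEproof}

\subsection{The Lower Bound}
\begin{IEEEproof}
By Lemma~\ref{lem:sub} with $k=4096$, it suffices to prove that $\W_n\gtrsim\sigma$ for configurations with $K\le1/32$ and $t\le1/8$.

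The following special case of Lemma~\ref{lem:constr} is used. Suppose that $(b-k/n,\alpha_k)\in\Gamma$ for $0\le k\le n$, with $\alpha_0>0>\alpha_n$. The sequence $\alpha_k$ is then nonincreasing. Fix $q\in(0,1)$, let $J$ be binomial with parameters $n$ and $q$, and set
\[
\mu=\E\alpha_J,\qquad B=\E[\alpha_J(q-J/n)]=\operatorname{Cov}(\alpha_J,-J/n)\ge0 .
\]
Let $\nu$ mix the point mass at $q$ with the point mass at $1$ if $\mu\ge0$, or at $0$ if $\mu<0$, with the weights that make the overall mean of $\alpha_J$ zero. The second point mass contributes nothing to the bound in Lemma~\ref{lem:constr}, so
\begin{equation}\label{eq:mix}
\W_n\ge\frac{|\alpha_n|}{|\alpha_n|+\mu}\,B\quad\text{if }\mu\ge0,\qquad\qquad
\W_n\ge\frac{\alpha_0}{\alpha_0-\mu}\,B\quad\text{if }\mu<0 .
\end{equation}

Let $s=v/4$. Let $\mathcal{I}=[u_2+s-1,u_2+s]$ for a positive orientation, and $\mathcal{I}=[u_2-s,u_2-s+1]$ for a negative one. This interval contains $u_0$ and $u_2$. There are two cases.

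\emph{Case 1: $\mathcal{I}\not\subseteq\mathcal{U}$.}
Then, $\bar u=\sup\mathcal{U}\le\max\mathcal{I}$. Let $(u_*,a_*)$ be the point of the configuration that appears in~\eqref{eq:astar}. It satisfies $u_*\ge\bar u-1$. Take points $(b,\alpha_0)\in\Gamma$ with $\alpha_0\to\infty$. For each of them, choose $\alpha_1,\dots,\alpha_n$ with $(b-k/n,\alpha_k)\in\Gamma$ and $\alpha_n\le a_*$. The last requirement is automatic if $b-1<u_*$, and is met by $\alpha_n=a_*$ if $b-1=u_*$.

The numbers $\alpha_1,\dots,\alpha_n$ stay bounded, because they lie between $-1$ and any $a$ with $(\bar u-\frac1{2n},a)\in\Gamma$. With $q=1/2$, it follows that $\mu\to\infty$ and $B/\mu\to1/2$. Then,~\eqref{eq:mix} and~\eqref{eq:astar} give $\W_n\ge|a_*|/2\ge\sigma/2$.

\emph{Case 2: $\mathcal{I}\subseteq\mathcal{U}$.}
The pair of bounds~\eqref{eq:mix} is invariant under the reflection $(\Gamma,b,\alpha_k,q)\mapsto(-\Gamma,1-b,-\alpha_{n-k},1-q)$, and the argument below uses only monotonicity. The orientation can thus be taken to be positive. Let $b=u_2+s$ and $q=s+2t\le1/2$. Choose $\alpha_k$ with $(b-k/n,\alpha_k)\in\Gamma$, taking $\alpha_k=a_2$ if $k/n=s$, and $\alpha_n=a_0$ if $b-1=u_0$. By monotonicity,
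\begin{equation}\label{eq:alphas}
\alpha_k\ge a_2\ \text{ if }k/n\le s,\qquad\alpha_k\le a_1\ \text{ if }k/n>q-t,\qquad\alpha_n\le a_0 .
\end{equation}

The next step bounds $\zeta=\Prob(J\le ns)$ from below. By~\cite{gm}, a binomial variable with parameters $n$ and $p>1/n$ is at least its mean with probability greater than $1/4$. Taking $p=1-s\ge3/4$ shows that the set $\{k\le ns\}$ has probability at least $1/4$ under the binomial distribution with parameters $n$ and $s$; for $n=1$ this is immediate. A change of measure and the Cauchy--Schwarz inequality then give
\[
\frac1{16}\le\zeta\Big(1+\frac{(q-s)^2}{q(1-q)}\Big)^n\le\zeta\exp\Big(\frac{32nt^2}{v+t}\Big)\le\zeta e^{1+\Lambda},
\]
where $q(1-q)\ge(v+t)/8$ and $K\le1/32$ were used. Hence,
\begin{equation}\label{eq:zeta}
\zeta(e^\Lambda-1)\ge\frac{1-e^{-\Lambda}}{16e}\gtrsim\min\{1,\Lambda\}.
\end{equation}

Suppose first that $\mu\ge0$. Let $g=a_1-a_0$ and $Y=\E(\alpha_J-a_1)^+$. Then, $\mu\le a_1+Y$ and $Y\ge\zeta(a_2-a_1)=\zeta g(e^\Lambda-1)$. Choose $\bar\alpha$ with $(b-q,\bar\alpha)\in\Gamma$. Since $b-q=u_2-2t<u_1$, it holds that $\bar\alpha\le a_1$. In the expression $B=\E[(\alpha_J-\bar\alpha)(q-J/n)]$, the integrand is nonnegative by monotonicity. By~\eqref{eq:alphas}, it is at least $t(\alpha_J-a_1)$ whenever $\alpha_J>a_1$. Thus, $B\ge tY$, and~\eqref{eq:mix} and~\eqref{eq:zeta} give
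\[
\W_n\ge\frac{|a_0|}{|a_0|+\mu}\,tY\ge|a_0|\,t\,\frac{Y}{g+Y}\gtrsim|a_0|\,t\min\{1,\Lambda\}=\sigma .
\]

Suppose now that $\mu<0$, and let $J'$ be an independent copy of $J$. Then,
\[
B=\E\Big[(\alpha_J-\alpha_{J'})\frac{J'-J}n\ind_{\{J<J'\}}\Big]
\ge\zeta\,\E\big[(a_2-\alpha_{J'})^+(J'/n-s)^+\big]\ge\zeta\,(a_2-\mu)\,2t .
\]
The first inequality keeps only the event $J\le ns<J'$. The second uses Chebyshev's association inequality for two nondecreasing functions of $J'$, followed by Jensen's inequality. Since $\alpha_0\ge a_2$, it follows from~\eqref{eq:mix}, \eqref{eq:basic} and~\eqref{eq:zeta} that
\[
\W_n\ge2t\zeta a_2\ge2t\,|a_0|\,\zeta(e^\Lambda-1)\gtrsim\sigma .
\]
Both cases give the required bound.
\end{IEEEproof}

\section{Proofs of Section~\ref{sec:factor}}

In this appendix, $C$ denotes positive finite constants that depend only on $f$ and $\lambda$ and may change from line to line.

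\subsection{Proof of Theorem~\ref{th:fast}}\label{app:fast}
\begin{IEEEproof}
Let $u(r)=\lambda\dot f(r)$ and $x(r)=1-|u(r)|$. For a configuration, write $r_i=1+a_i$.

Suppose that $\Xi<\infty$, and consider a configuration with $K\le1$. Let $\mathcal{R}$ be the open interval with endpoints $r_1$ and $r_2$. The numbers $u_0$ and $u_2$ are nonzero and have opposite signs. Hence, on $\mathcal{R}$, the function $x$ is monotone and takes values in $[x_2,x_2+t]$, where $x_2=1-|u_2|=v+|u_0|>0$. Moreover,
\[
|a_0|\Lambda=\int_{\mathcal{R}}\frac{|a_0|}{|a_0|+|r-1|}\diff r .
\]
On $[1/2,2]$, the integrand is at most one and $\ddot f$ is bounded away from zero, so this part of the integral is at most $Ct$. Outside $[1/2,2]$, the integrand is at most $C\min\{1,|a_0|\}/(1+r)$; for $r>2$, this uses $|a_0|\le1$. Assumption~$(s)$ gives $\min\{1,|a_0|\}\le C|u_0|$, and~\eqref{eq:Xi} gives $1/(1+r)\le\Xi\,\ddot f(r)/x(r)^2$. Changing the variable from $r$ to $x$ yields
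\[
|a_0|\Lambda\le Ct+C|u_0|\int_{x_2}^{x_2+t}\frac{\mathrm{d}x}{x^2}=Ct+\frac{C|u_0|\,t}{x_2(x_2+t)}\le\frac{Ct}{v+t}.
\]
Since $K\le1$ and $(1+\Lambda)\min\{1,\Lambda\}\le2\Lambda$, it follows that $n\sigma\le2|a_0|\Lambda(v+t)/t\le C$. Thus, $\Phi_n\le C/n$.

For the lower bound, let $\Xi$ be finite or infinite. Fix $r\ne1$ with $x=x(r)>0$, and let $\eta=\min\{1/2,|u(1/2)|,u(2)\}$. Choose $r_0$ on the side of $1$ opposite to $r$, with $|u(r_0)|=\eta x$. Then, $r_0\in[1/2,2]$ and $|a_0|\ge x/C$. Let $r_1=r$ and $t=\sqrt{x/(4n)}$. For large $n$, there is an $r_2$ beyond $r$ with $|u(r_2)|=|u(r)|+t$. The points $(u(r_i),r_i-1)$ then form a configuration with $v+t=(1-\eta)x\ge x/2$, so $K\le1$. As $n\to\infty$, the ratio $\Lambda/t$ tends to $1/(\lambda\ddot f(r)|r-r_0|)$, and $|r-r_0|\le2(1+r)$. Therefore,
\[
\liminf_{n\to\infty}n\Phi_n\ge\frac{x(r)^2}{C(1+r)\ddot f(r)},
\]
with $C$ independent of $r$. Taking the supremum over $r$ gives $\liminf n\Phi_n\ge\Xi/C>0$. Both claims now follow from Theorem~\ref{th:main}.
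\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:power}}\label{app:power}
\begin{IEEEproof}
The ratio in~\eqref{eq:Xi} is $(x(r)^+)^2r^{2-\alpha}/(1+r)$, where $x(r)=1-\lambda|r^{\alpha-1}-1|/|\alpha-1|$ for $\alpha\ne1$. It is bounded if $1\le\alpha\le2$. For $\alpha<1$ it can diverge only as $r\to\infty$, and for $\alpha>2$ only as $r\to0$. In both of these limits, $x(r)$ is eventually negative if $\lambda>|\alpha-1|$, and $x(r)=r^{\alpha-1}$ if $\lambda=|\alpha-1|$. In the latter case the ratio is $r^\alpha/(1+r)$, which tends to zero. Theorem~\ref{th:fast} then gives the third line.

Let $\alpha<1$ and $\lambda<1-\alpha$, so that $\sup\mathcal{U}=\lambda/(1-\alpha)<1$. Fix $(u_0,a_0)\in\Gamma$ with $\sup\mathcal{U}-1<u_0<0$. Take $(u_1,a_1)=(0,0)$, $t=1$, and $a_2$ so large that $\Lambda\ge n$. Then, $K\le1$ and $\sigma=|a_0|$. Theorem~\ref{th:main} and $\W_n\le1$ give the first line.

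Let $\alpha>2$ and $\lambda<\alpha-1$, and set $\gamma=1/(\alpha-1)<1$. The function $\psi(u)=((1+u/(\gamma\lambda))^+)^\gamma$ is H\"older continuous with exponent $\gamma$. If $K\le1$, then $t^2\le2(1+\Lambda)/n$, and~\eqref{eq:basic} gives
\[
\sigma\le\frac{2|a_0|\Lambda t}{1+\Lambda}\le\frac{2|a_2-a_1|\,t}{1+\Lambda}\le\frac{Ct^{1+\gamma}}{1+\Lambda}\le Cn^{-(1+\gamma)/2}.
\]
Conversely, take $u_2=-\gamma\lambda$, $u_0=(1-\gamma\lambda)/2$, $t=\sqrt{u_0/n}$ and $u_1=u_2+t$, with $a_i=\psi(u_i)-1$. For large $n$, this is a negatively oriented configuration with $v=u_0$, $K\le1$ and $\Lambda\ge\psi(u_1)/\psi(u_0)\ge t^\gamma/C$. Its value is at least $n^{-(1+\gamma)/2}/C$. Since $(1+\gamma)/2=\alpha/(2\alpha-2)$, Theorem~\ref{th:main} gives the second line.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:chi}}\label{app:chi}
\begin{IEEEproof}
Here, $\Gamma$ is the graph of $a=\max\{-1,u/\lambda\}$. Let $y=1/(\lambda\sqrt n)$.

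Consider a configuration with $K\le1$, so that $nt^2\le2(1+\Lambda)$. Let $s=|a_0|\min\{1,\Lambda\}$, which is at most one by~\eqref{eq:astar}. From $\min\{1,\Lambda\}\le2(1-e^{-\Lambda})$ and~\eqref{eq:basic}, it follows that $se^\Lambda\le2t/\lambda$. Hence, $s^2\le8y^2(1+\Lambda)e^{-2\Lambda}\le8y^2e^{-\Lambda}$, and
\[
n\sigma^2\le2(1+\Lambda)\min\{1,8y^2e^{-\Lambda}\}.
\]
The right-hand side is at most $16y^2$ if $8y^2\le1$, and at most $2(1+\log(8y^2))$ otherwise. In both cases, $n\sigma^2\lesssim\log(1+y^2)$. Together with $\sigma\le1$, this bounds $\Phi_n$ from above as required.

For the converse, take
\[
t=\frac14\min\Big\{1,\sqrt{\frac{1+(\log y)^+}{n}}\Big\},\qquad a_0=-\min\Big\{1,\frac1{4\lambda}\Big\},\qquad a_1=0,\qquad a_2=\frac t\lambda,
\]
and $u_i=\lambda a_i$. Then, $v\ge1/2$, $t/\lambda\ge y/4$ and $\Lambda\ge\log(1+y/4)$. It follows that $nt^2\le(1+\log4+\Lambda)/16\le(1+\Lambda)/2$, so $K\le1$. Moreover,
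\[
|a_0|\min\{1,\Lambda\}\ge\tfrac12\min\{|a_0|,t/\lambda\}\ge\tfrac18\min\{1,y\}.
\]
Thus, $\sigma\ge\frac t8\min\{1,y\}\gtrsim\min\{1,\sqrt{\log(1+y^2)/n}\}$, and the claim follows from Theorem~\ref{th:main}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:const}}\label{app:const}
\begin{IEEEproof}
With the weak topology on measures, the pairs $(b,\nu)$ form a compact set on which the integrals in~\eqref{eq:const} and~\eqref{eq:feas} are continuous. A point mass at $b$ satisfies~\eqref{eq:feas}. The maximum therefore exists; call it $V$. Note that $\psi$ is nondecreasing, is strictly increasing where it is positive, and satisfies $\psi(0)=1$.

\emph{Upper bound.}
Consider any learning problem and algorithm allowed in the definition of $\W_n$. By Lemma~\ref{lem:kkt}, $\int\psi(b_{\z}-\mathsf{L}_{\z})\diff Q=1$, which forces $b_{\z}\in[0,1]$. If $\z$ and $\z'$ differ in one data point, then $|b_{\z}-b_{\z'}|\le1/n$. Otherwise, one of $U_{\z}$ and $U_{\z'}$ would exceed the other everywhere, and the two densities could not both integrate to one. The Efron--Stein inequality~\cite[Theorem~3.1]{blm} gives
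\[
\operatorname{Var}(b_{\Z})\le\frac12\sum_{i=1}^n\E(b_{\Z}-b_{\Z^i})^2\le\frac1n .
\]
Let $\bar b=\E b_{\Z}$ and $\rho(\thv)=\E\mathsf{L}_{\Z}(\thv)$. Then, for every $\thv$,
\begin{equation}\label{eq:Uconc}
\E\big(U_{\Z}-(\bar b-\rho)\big)^2\le4/n .
\end{equation}

Let $\Delta$ denote the value of a quantity at $\Z$ minus its value at $\Z^1$. Write $\Delta A=\kappa\,\Delta U$, where $\kappa=\int_0^1\dot\psi(U_{\Z^1}+s\Delta U)\diff s\ge0$. Since $\int\kappa\,\Delta U\diff Q=0$ and $\Delta\mathsf{L}=\Delta b-\Delta U$,
\[
\int\kappa(\Delta\mathsf{L})^2\diff Q=(\Delta b)^2\int\kappa\diff Q+\int\kappa(\Delta U)^2\diff Q\ge\int\Delta A\,\Delta U\diff Q .
\]
The same holds for every $\Z^i$, so~\eqref{eq:id3} bounds $n\Gen$ by the average of $n$ terms of the form $\frac12\E\int\kappa\,(n\Delta\mathsf{L})^2\diff Q$. The variable $n\Delta\mathsf{L}$ is the difference of two independent copies of a loss in $[0,1]$ with mean $\rho$. Hence, $|n\Delta\mathsf{L}|\le1$ and $\frac12\E(n\Delta\mathsf{L})^2\le\rho(1-\rho)$.

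By~\eqref{eq:Uconc} and the uniform continuity of $\psi$ and $\dot\psi$ on $[-1,1]$, there is a sequence $\epsilon_n\to0$, depending only on $\psi$, such that $\E|\kappa-\dot\psi(\bar b-\rho)|\le\epsilon_n$ and $\E|\psi(U_{\Z})-\psi(\bar b-\rho)|\le\epsilon_n$ for every $\thv$. With $\nu$ the distribution of $\rho$ under $Q$, it follows that
\[
n\Gen\le\int q(1-q)\dot\psi(\bar b-q)\diff\nu(q)+\epsilon_n,\qquad\Big|\int\psi(\bar b-q)\diff\nu(q)-1\Big|\le\epsilon_n .
\]
Compactness then gives $\limsup n\W_n\le V$.

\emph{Lower bound.}
Let $(b,\nu)$ attain $V$, and let $(q,J)$ be as in Lemma~\ref{lem:constr}. By the intermediate value theorem, there is a $b_n\in[0,1]$ with $\E\psi(b_n-J/n)=1$. Every limit point of $b_n$ satisfies~\eqref{eq:feas}, which has only one solution for the given $\nu$. Thus, $b_n\to b$.

Apply Lemma~\ref{lem:constr} with $\alpha_k=\psi(b_n-k/n)-1$. Given $q$, let $J^\circ$ be binomial with parameters $n-1$ and $q$. Conditioning on one of the $n$ Bernoulli summands of $J$ gives $\E[\alpha_J(q-J/n)\mid q]=q(1-q)\,\E[\alpha_{J^\circ}-\alpha_{J^\circ+1}\mid q]$. Therefore,
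\[
n\W_n\ge\E\Big[q(1-q)\,n\Big(\psi\big(b_n-\tfrac{J^\circ}n\big)-\psi\big(b_n-\tfrac{J^\circ+1}n\big)\Big)\Big].
\]
By the mean value theorem, the law of large numbers and the uniform continuity of $\dot\psi$, the right-hand side converges to $V$.
\end{IEEEproof}

\end{document}
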